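# Lyapunov equations for conformal Gramians on analytic Jordan domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced truncation with conformal maps reduces systems with poles in a general domain, using Gramians defined by integrals over the boundary. For Möbius maps these Gramians are known to solve Lyapunov equations. We determine how far this extends when the boundary is an analytic Jordan curve. The Gramians satisfy a Lyapunov or Sylvester equation, with fixed functions of the system matrix as coefficients and a right-hand side of bounded rank per input, exactly when the boundary lies on a rational lemniscate. The least rank is between $\delta$ and $2\delta$, where $\delta$ is the least degree of such a lemniscate. On all other curves, for controllable single-input systems of order $n$ with generic poles, every uniquely solvable Sylvester equation whose coefficients commute with the system matrix and its adjoint needs rank at least $(n-1)/12$. If any finite number of terms is allowed, an equation with fixed coefficient functions exists exactly when the boundary is algebraic. A Bernstein ellipse needs exactly three terms.

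## 1 Introduction

This paper concerns the Gramians of a linear time invariant (LTI) system

$$
\dot{\mathbf x}(t)=\mathbf A\mathbf x(t)+\mathbf B\mathbf u(t),\qquad \mathbf y(t)=\mathbf C\mathbf x(t),\qquad \mathbf x(0)=0, \tag{1}
$$

where $\mathbf A\in\mathbb C^{n\times n}$, $\mathbf B\in\mathbb C^{n\times m}$, and the eigenvalues of $\mathbf A$ lie in a domain $\mathbb A\subset\mathbb C$. When $\mathbb A$ is the left half-plane, balanced truncation (BT) [2, 16] builds a reduced model from two Gramians. The method is feasible for large $n$ because these Gramians solve Lyapunov equations with right-hand sides of low rank.

Borghi, Breiten and Gugercin [7] carried BT over to general domains, using the conformal mapping framework of [5]. If the conformal map $\psi$ is a Möbius transformation, they show [7, Theorem 2] that the controllability Gramian $\mathbf X$ satisfies

$$
f(\mathbf A)\mathbf X+\mathbf Xf(\mathbf A)^*=-g(\mathbf A)\mathbf B\mathbf B^*g(\mathbf A)^* \tag{2}
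$$

with $f=\psi^{-1}$ and a rational function $g$. For other maps they use quadrature, which they report to be expensive on the thin ellipse in their wave equation example. The later work [6] follows an interpolatory approach. To our knowledge, it was not known which other domains admit an equation like (2).

Several lines of work are related. Multi-term Lyapunov equations are a classical test for eigenvalue location in algebraic regions [11, 13], but there the equation defines the matrix, whereas here the matrix is given. Matrix functions appear on the right-hand side of the equations for frequency-limited Gramians [10]. The rank of a right-hand side is known as the displacement rank [3, 12]. The closest rigidity results we know come from function theory. The Cauchy and Szegő kernels coincide only for the disk [14], and quadrature domains have rational exponential transforms [17] and, under further conditions, rational Kerzman–Stein kernels [4].

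We assume that $\Gamma=\partial\mathbb A$ is an analytic Jordan curve. Our main contributions are as follows.

1. We construct an exact matrix equation for the Gramians whenever $\Gamma$ is algebraic. It is a Lyapunov equation if $\Gamma$ lies on a rational lemniscate (Theorem 1).
2. We prove that no other curve admits a Lyapunov or Sylvester equation of bounded rank, even with arbitrary meromorphic coefficient functions. We determine the least rank within a factor of two. The form (2) occurs only for circles (Theorem 2 and Corollary 1).
3. Off lemniscates, we prove a rank bound linear in $n$ for controllable single-input systems with generic poles. It covers all uniquely solvable Sylvester equations whose coefficients commute with $\mathbf A$ and $\mathbf A^*$, even if they are chosen for the individual system (Theorem 3).
4. We prove that an equation with finitely many terms and fixed coefficient functions exists only if $\Gamma$ is algebraic (Theorem 4).

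The construction is elementary. The difficulty lies in the converses, where nothing is assumed about the algebraic nature or the boundary behaviour of the coefficients.

Section 2 recalls the Gramians and the Schwarz function. Section 3 constructs the equations and classifies those of Lyapunov type. Section 4 treats system-dependent coefficients and longer equations. Section 5 works out three examples, including the ellipse of [7].

### 1.1 Notation

As in [7], a star denotes the complex conjugate or the conjugate transpose, and $\bar{\mathbb A}$ is the closure of $\mathbb A$. We put $\mathbb A^*=\{z^*:z\in\mathbb A\}$ and write $\mathbb E$ for the exterior of $\Gamma$, including $\infty$. For a function $g$ we set $g^\#(s)=g(s^*)^*$, so that $g(\mathbf A)^*=g^\#(\mathbf A^*)$. The degree of $p/q$, with $p,q$ coprime polynomials, is $\max\{\deg p,\deg q\}$. For a field $\mathcal H$, the field of rational functions of $s$ over $\mathcal H$ is $\mathcal H(s)$. Tensor products are over $\mathbb C$ unless marked otherwise. Zeros and poles are counted with multiplicity.

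## 2 Preliminaries

### 2.1 Conformal Gramians

The following assumption is in force throughout.

**Assumption 1.** The domain $\mathbb A$ is the interior of an analytic Jordan curve $\Gamma\subset\mathbb C$. That is, $\Gamma$ is the image of the unit circle under a map that is analytic and injective near that circle.

The Gramians of [7] are integrals over $\omega\in\mathbb R$ with weight $|\psi'(\mathrm i\omega)|$, where $\psi(\mathrm i\omega)$ traverses $\Gamma$. After the substitution $z=\psi(\mathrm i\omega)$, the controllability Gramian is

$$
\mathbf X=\frac1{2\pi}\int_\Gamma(z\mathbf I-\mathbf A)^{-1}\mathbf B\mathbf B^*(z\mathbf I-\mathbf A)^{-*}\,|\mathrm dz|. \tag{3}
$$

It depends on $\psi$ only through $\Gamma$. The transpose of the observability Gramian is (3) for the pair $(\mathbf A^{\mathsf T},\mathbf C^{\mathsf T})$, so it suffices to discuss $\mathbf X$. Define

$$
k(\lambda,s)=\frac1{2\pi}\int_\Gamma\frac{|\mathrm dz|}{(z-\lambda)(z^*-s)},\qquad \lambda\in\mathbb A,\ s\in\mathbb A^*. \tag{4}
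$$

If $\mathbf A=\mathbf V\operatorname{diag}(\lambda_1,\dots,\lambda_n)\mathbf V^{-1}$, then

$$
(\mathbf V^{-1}\mathbf X\mathbf V^{-*})_{ij}=k(\lambda_i,\lambda_j^*)\,(\mathbf V^{-1}\mathbf B\mathbf B^*\mathbf V^{-*})_{ij}. \tag{5}
$$

We have $k(\lambda,s)^*=k(s^*,\lambda^*)$. For distinct $s_j$, the matrix $[k(s_i^*,s_j)]$ is a Gram matrix of the linearly independent functions $1/(z-s_j^*)$. Hence the functions $k(\cdot,s_j)$ are linearly independent.

### 2.2 Matrix equations

**Definition 1.** The Gramians of $\mathbb A$ satisfy an *equation of length $\ell$ and rank at most $\rho$* if

$$
\sum_{j=1}^{\ell}a_j(\mathbf A)\,\mathbf X\,b_j(\mathbf A^*)=\sum_{j=1}^{\rho}g_j(\mathbf A)\,\mathbf B\mathbf B^*\,e_j(\mathbf A^*) \tag{6}
$$

for all systems (1) with eigenvalues in $\mathbb A$. Here $a_j,g_j$ are analytic on $\mathbb A$, the functions $b_j,e_j$ are analytic on $\mathbb A^*$, and $L(\lambda,s)=\sum_ja_j(\lambda)b_j(s)$ is not identically zero.

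Equation (2) has length two and rank one. The right-hand side of (6) is a matrix of rank at most $\rho m$.

The *rank* of a function $K(\lambda,s)$ is the dimension of the span of the functions $K(\cdot,s)$. It equals the least number of products $g(\lambda)e(s)$ with sum $K$. It also equals the supremum of the ranks of the matrices $[K(\lambda_i,s_j)]$. By (5) and the density of diagonalizable matrices, (6) is equivalent to

$$
L(\lambda,s)\,k(\lambda,s)=R(\lambda,s),\qquad R(\lambda,s)=\sum_{j=1}^\rho g_j(\lambda)e_j(s). \tag{7}
$$

In particular, the form of the right-hand side of (6) is no restriction. It is available whenever the left-hand side has rank at most $\rho$ for all single-input systems. We may also allow meromorphic coefficients, since clearing denominators changes neither length nor rank.

Since $k$ has infinite rank, $L$ cannot have rank one. If $L$ has rank two, division by $a_2b_1$ turns it into $f(\lambda)-h(s)$ with nonconstant meromorphic $f$ and $h$. Length two therefore covers Lyapunov, Stein and Sylvester equations.

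**Definition 2.** The curve $\Gamma$ is *algebraic* if $Q(z,z^*)=0$ on $\Gamma$ for some polynomial $Q\ne0$. It *lies on a rational lemniscate* if some nonconstant rational function maps it into $\mathrm i\mathbb R\cup\{\infty\}$. We write $\delta(\Gamma)$ for the least degree of such a function, and $\delta(\Gamma)=\infty$ if there is none.

The unit circle may replace $\mathrm i\mathbb R\cup\{\infty\}$ in this definition. We have $\delta(\Gamma)=1$ exactly for circles.

**Remark 1.** The map $z\mapsto1/(z-z_0)$, with $z_0\notin\bar{\mathbb A}$, multiplies $k$ by $(\lambda-z_0)(s-z_0^*)$. It thus preserves lengths and ranks. Half-planes, and other domains bounded by an analytic Jordan curve through $\infty$, reduce in this way to Assumption 1.

### 2.3 The Schwarz function

The Schwarz function $S$ is analytic near $\Gamma$ and satisfies $S(z)=z^*$ on $\Gamma$; see [8]. It maps points of $\mathbb E$ close to $\Gamma$ into $\mathbb A^*$. Orient $\Gamma$ positively and define $\tau$ by $\tau(z)\,\mathrm dz=\mathrm i\,|\mathrm dz|$. Then $\tau$ extends analytically and without zeros to a neighbourhood of $\Gamma$, and

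$$
\tau^2=-S'. \tag{8}
$$

For the circle $|z-c|=r$ we have $S=c^*+r^2/(z-c)$ and $\tau=r/(z-c)$.

Let $\mathcal F$ be the field of functions meromorphic in some neighbourhood of $\Gamma$, identified when they agree near $\Gamma$. Let $\mathcal F_+$ and $\mathcal F_-$ be the subfields of functions that extend meromorphically to $\mathbb A$ and to $\mathbb E$, respectively. Then

$$
\mathcal F_+\cap\mathcal F_-=\mathbb C(z).
$$

Conjugating values on $\Gamma$ defines a conjugate-linear automorphism $\iota:F\mapsto F^\#\circ S$ of $\mathcal F$, which exchanges $z$ and $S$. Consequently

$$
[\mathbb C(z,S):\mathbb C(z)]=[\mathbb C(z,S):\mathbb C(S)]. \tag{9}
$$

If $F$ is analytic near $\Gamma$, its interior and exterior Cauchy integrals belong to $\mathcal F_+$ and $\mathcal F_-$, and their difference is $F$. Let $k_-(\lambda,s)$ denote the integral (4) for $\lambda\in\mathbb E$. For each $s\in\mathbb A^*$ we obtain

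$$
k(\cdot,s)-k_-(\cdot,s)=\frac{\tau}{S-s},\qquad k(\cdot,s)\in\mathcal F_+,\quad k_-(\cdot,s)\in\mathcal F_-. \tag{10}
$$

We will analyse (10) with standard field theory [15]. Let $\mathcal G$ be an algebraic closure of $\mathcal F$, and let $\mathcal K$ be the field of meromorphic functions of $s\in\mathbb A^*$. We use the following facts.

* **(F1)** An element of $\mathcal G$ fixed by every automorphism of $\mathcal G$ over $\mathcal F_-$ belongs to $\mathcal F_-$. This holds for any subfield of an algebraically closed field of characteristic zero.
* **(F2)** A tensor product over $\mathbb C$ of two fields is an integral domain. An element $\sum_jx_j\otimes b_j$ of $\mathcal G\otimes\mathcal K$ is zero if $\sum_jb_j(s)x_j=0$ for all $s$ outside a countable set. To see the latter, take the $x_j$ linearly independent over $\mathbb C$.
* **(F3)** The ring $\mathcal G(s)\otimes_{\mathbb C(s)}\mathcal K$ is a localization of $\mathcal G\otimes\mathcal K$. Given a basis of $\mathcal K$ over $\mathbb C(s)$, its elements have unique coordinates in $\mathcal G(s)$. Call a pole of an element of $\mathcal G(s)$ *moving* if it lies in $\mathcal G\setminus\mathbb C$. The coordinates of an element of $\mathcal G\otimes\mathcal K$ lie in $\mathcal G\otimes\mathbb C(s)$, so they have no moving poles.
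* **(F4)** If $p,q$ are coprime and $p/q$ has degree $d\ge1$, then $[\mathbb C(x):\mathbb C(p/q)]=d$. Moreover, the Bezoutian $(p(x)q(y)-q(x)p(y))/(x-y)$ has a nonsingular $d\times d$ coefficient matrix.

## 3 Matrix equations for conformal Gramians

### 3.1 Constructing the equations

We first show that every polynomial equation for $\Gamma$ yields a matrix equation for $\mathbf X$. As for the frequency-limited Gramians of [10], the right-hand side involves functions of $\mathbf A$ applied to $\mathbf B$.

**Theorem 1.** *Let $Q(\lambda,s)=\sum_{i,j=0}^dq_{ij}\lambda^is^j$ be nonzero, with $Q(z,z^*)=0$ on $\Gamma$. Then*

$$
Q(\lambda,s)k(\lambda,s)=\sum_{j=0}^{d-1}\gamma_j(\lambda)s^j+\sum_{j=0}^{d-1}\lambda^j\tilde\gamma_j(s)+\Pi(\lambda,s), \tag{11}
$$

*where the analytic functions $\gamma_j,\tilde\gamma_j$ and the polynomial $\Pi$ are defined by*

$$
\sum_j\gamma_j(\lambda)s^j=\frac1{2\pi}\int_\Gamma\frac{Q(z,s)}{z^*-s}\,\frac{|\mathrm dz|}{z-\lambda},\qquad
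\sum_j\lambda^j\tilde\gamma_j(s)=\frac1{2\pi}\int_\Gamma\frac{Q(\lambda,z^*)}{z-\lambda}\,\frac{|\mathrm dz|}{z^*-s},
$$

$$
\Pi(\lambda,s)=\frac1{2\pi}\sum_{i,j}q_{ij}\int_\Gamma\frac{z^i-\lambda^i}{z-\lambda}\,\frac{(z^*)^j-s^j}{z^*-s}\,|\mathrm dz|.
$$

*Thus $\sum_{i,j}q_{ij}\mathbf A^i\mathbf X(\mathbf A^*)^j$ is the left-hand side of an equation of rank at most $2d$.*

*Proof.* Let $z\in\Gamma$. Since $Q(z,z^*)=0$, the quotient $Q(z,s)/(z^*-s)$ is a polynomial in $s$ of degree less than $d$. Likewise $Q(\lambda,z^*)/(z-\lambda)$ is a polynomial in $\lambda$ of degree less than $d$. Moreover,

$$
Q(\lambda,s)=Q(z,s)+Q(\lambda,z^*)+\sum_{i,j}q_{ij}(z^i-\lambda^i)\big((z^*)^j-s^j\big).
$$

Divide by $2\pi(z-\lambda)(z^*-s)$ and integrate to get (11). The polynomial $\Pi$ has degree less than $d$ in each variable, so it can be absorbed into the second sum. ∎

Suppose $f=p/q$ maps $\Gamma$ into $\mathrm i\mathbb R\cup\{\infty\}$. Then we may take $Q=p(\lambda)q^\#(s)+q(\lambda)p^\#(s)$, which gives an equation of length two. If $q(\mathbf A)$ is invertible, it is a Lyapunov equation with left-hand side $f(\mathbf A)\mathbf X+\mathbf Xf(\mathbf A)^*$. It is uniquely solvable whenever $f$ maps $\mathbb A$ into the open left half-plane.

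### 3.2 Lyapunov equations

We now show that Theorem 1 accounts for all equations of length two. We begin with a lemma on lemniscates. It is close in spirit to the study of the matching problem in [9], and we do not claim it as new.

**Lemma 1.** *Let $f,h$ be nonconstant rational functions with $f(z)=h(z^*)$ on $\Gamma$.*

(a) *We have $\deg f=\deg h\ge\delta(\Gamma)$.*

(b) *If in addition $S\in\mathcal F_-$, then $\Gamma$ is a circle.*

*Proof.* (a) We have $f=h(S)$, so $S$ is algebraic over $\mathbb C(z)$. The degrees agree by (9), (F4) and the tower law.

By Lüroth's theorem, $\mathbb C(z)\cap\mathbb C(S)=\mathbb C(g)$ for a rational function $g$. This field contains $f$, so $1\le\deg g\le\deg f$. It is invariant under $\iota$, so $\iota g$ is another generator. Hence $g^*=M(g)$ on $\Gamma$ for a Möbius map $M$. The solutions of $w^*=M(w)$ lie on a circle or a line, as one sees by clearing the denominator and taking real and imaginary parts. Composing $g$ with a Möbius map, we may assume $g(\Gamma)\subset\mathrm i\mathbb R\cup\{\infty\}$. Thus $\delta(\Gamma)\le\deg g$.

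(b) Put $\sigma(z)=S(z)^*$. By analytic continuation, $g(\sigma(z))=-g(z)^*$ on $\mathbb E$. Let $\nu$ be the number of poles of $S$ in $\mathbb E$. Apply the argument principle to $S-w^*$, which equals $(z-w)^*$ on $\Gamma$. It shows that $\sigma|_{\mathbb E}$ takes each value in $\mathbb A$ exactly $\nu+1$ times and each value in $\mathbb E$ exactly $\nu$ times.

Choose a finite $c\in g(\mathbb A)\setminus\mathrm i\mathbb R$. No point of $g^{-1}(c)$ lies on $\Gamma$, and at least one lies in $\mathbb A$. So $g(\sigma(z))=c$ has at least $\nu\deg g+1$ solutions in $\mathbb E$. They all solve $g(z)=-c^*$, which has only $\deg g$ solutions. Hence $\nu=0$.

Therefore $\sigma$ is an anticonformal bijection from $\mathbb E$ onto $\mathbb A$ that fixes $\Gamma$ pointwise. Together with its inverse it defines a homeomorphism of the sphere, which is anticonformal by Morera's theorem. Thus $z^*=M(z)$ on $\Gamma$ for a Möbius map $M$, and $\Gamma$ is a circle. ∎

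**Theorem 2.** *Under Assumption 1, let $f$ and $h$ be nonconstant meromorphic functions on $\mathbb A$ and $\mathbb A^*$. Then*

$$
R(\lambda,s)=\big(f(\lambda)-h(s)\big)k(\lambda,s)
$$

*has finite rank $\rho$ if and only if $f$ and $h$ are rational and $f(z)=h(z^*)$ on $\Gamma$. In that case*

$$
\deg f\le\rho\le2\deg f. \tag{12}
$$

*Proof.* Suppose $f=p/q$ and $h=\tilde p/\tilde q$ are in lowest terms and $f(z)=h(z^*)$ on $\Gamma$. By Lemma 1 they have the same degree $d$. Theorem 1, applied to

$$
Q(\lambda,s)=p(\lambda)\tilde q(s)-q(\lambda)\tilde p(s), \tag{13}
$$

gives $\rho\le2d$. From now on we assume only that $\rho<\infty$.

*Step 1: continuation across $\Gamma$.* Choose distinct $s_0,\dots,s_\rho$ that are not poles of $h$. There is a nontrivial relation $\sum_jc_jR(\cdot,s_j)=0$. Since the $k(\cdot,s_j)$ are linearly independent,

$$
f=\frac{\sum_jc_jh(s_j)k(\cdot,s_j)}{\sum_jc_jk(\cdot,s_j)}. \tag{14}
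$$

Hence $f\in\mathcal F_+$ and $R\in\mathcal F_+\otimes\mathcal K$. Because $k(\lambda,s)^*=k(s^*,\lambda^*)$, the pair $(h^\#,f^\#)$ satisfies the same hypothesis as $(f,h)$. We refer to this as *symmetry*.

If both $S$ and $\tau$ lie in $\mathcal F_-$, then every $k(\cdot,s)$ is rational by (10). Then $f$ is rational by (14), and $h$ is rational by symmetry. In Steps 2 and 3 we prove rationality when $S$ and $\tau$ do not both lie in $\mathcal F_-$.

*Step 2: $f$ and $h$ are at most quadratic.* Let $x\mapsto\hat x$ be any automorphism of $\mathcal G$ over $\mathcal F_-$, extended so as to fix $\mathcal K$. It fixes each $k_-(\cdot,s)$. So (10) and (F2) give

$$
\frac{\hat R}{\hat f-h}-\frac R{f-h}=J,\qquad J:=\frac{\hat\tau}{\hat S-s}-\frac{\tau}{S-s}, \tag{15}
$$

in the fraction field of $\mathcal G\otimes\mathcal K$. By (F1) we can choose the automorphism so that $(\hat S,\hat\tau)\ne(S,\tau)$. Then the moving poles of $J\in\mathcal G(s)$ are exactly $S$ and $\hat S$, which may coincide.

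By (15), the product $(\hat f-h)(f-h)J$ lies in $\mathcal G\otimes\mathcal K$. Suppose $1,h,h^2$ were linearly independent over $\mathbb C(s)$, and extend them to a basis of $\mathcal K$. The coordinate of this product along $h^2$ would be $J$, contrary to (F3). So $h$ has degree at most two over $\mathbb C(s)$. By symmetry, $f$ has degree at most two over $\mathbb C(z)$.

*Step 3: the quadratic case is impossible.* Suppose $h\notin\mathbb C(s)$, and write $h^2=uh-v$ with $u,v\in\mathbb C(s)$. Take a basis of $\mathcal K$ over $\mathbb C(s,h)$ that contains $1$. Its elements and their products with $h$ form a basis over $\mathbb C(s)$. The element

$$
\frac R{f-h}=\frac{R\,(f-u+h)}{f^2-uf+v}
$$

has coordinates in $\mathcal F_+(s)$. Let $\alpha$ and $\beta$ be its coordinates along $1$ and $h$. Then (15) gives

$$
\hat\alpha-\alpha=J,\qquad\hat\beta=\beta.
$$

The second identity holds for every automorphism over $\mathcal F_-$. Write $\beta$ in lowest terms with monic denominator. By (F1), its coefficients lie in $\mathcal F_-\cap\mathcal F_+=\mathbb C(z)$.

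The coordinate of $R$ along $h$ is $(f-u)\beta-\alpha$, and it has no moving poles by (F3). Applying the automorphism chosen in Step 2 and subtracting, we find that

$$
(\hat f-f)\beta-J\quad\text{has no moving poles.} \tag{16}
$$

Hence $\hat f\ne f$, and the moving poles of $\beta$ are exactly $S$ and $\hat S$. Since $\beta$ has coefficients in $\mathbb C(z)$, the function $S$ is algebraic over $\mathbb C(z)$, and all its conjugates lie in $\{S,\hat S\}$.

If $\hat S=S$, then $S$ is rational. Lemma 1(b), applied to the identity $S(z)=z^*$, shows that $\Gamma$ is a circle. Then $S$ and $\tau$ both lie in $\mathcal F_-$, which we have excluded. So $\hat S\ne S$ and $[\mathbb C(z,S):\mathbb C(z)]=2$.

Taking residues at $s=S$ in (16) gives $\tau=(\hat f-f)w$ with $w\in\mathbb C(z,S)$. The elements $f$ and $\hat f$ are the two roots of a quadratic over $\mathbb C(z)$, so $(\hat f-f)^2\in\mathbb C(z)$. By (8),

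$$
\mathrm dS=\Delta(z)\,w^2\,\mathrm dz,\qquad 0\ne\Delta\in\mathbb C(z). \tag{17}
$$

Consider the compact Riemann surface with function field $\mathbb C(z,S)$. By (9), both $z$ and $S$ have degree two on it. A function of degree two is ramified exactly where its differential has odd order. At a ramification point of $z$, the function $\Delta(z)$ has even order. So (17) shows that $S$ is ramified there too.

By the Riemann–Hurwitz formula, $z$ has at least two ramification points $P_1,P_2$. Suitable Möbius transforms of $z$ and of $S$ then both have divisor $2P_1-2P_2$, so their quotient is constant. This gives $S\in\mathbb C(z)$, a contradiction. Thus $h$ is rational, and so is $f$ by symmetry.

*Step 4: the boundary relation.* The functions $f,S,\tau$ and the finitely many coefficients of $R$ in $\mathcal F_+$ are meromorphic in a common annular neighbourhood of $\Gamma$. For $z$ in its outer part and $s\in\mathbb A^*$, equation (10) gives

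$$
(S(z)-s)R(z,s)=\big(f(z)-h(s)\big)\big(\tau(z)+(S(z)-s)k_-(z,s)\big).
$$

For $z$ close to $\Gamma$ and outside a countable set we may put $s=S(z)$. This yields $f=h(S)$, that is, $f(z)=h(z^*)$ on $\Gamma$.

*Step 5: the lower bound.* Let $d=\deg f$. Suppose first that $\Gamma$ is the circle $|z-c|=r$, and put $x=S^{-1}(s)$. Then $k=r/((s-c^*)(x-\lambda))$ and $h(s)=f(x)$. Up to nonzero factors in one variable, $R$ is the Bezoutian of $p$ and $q$. So $\rho=d$ by (F4).

If $\Gamma$ is not a circle, then $S\notin\mathcal F_-$ by Lemma 1(b). With $Q$ from (13), the function $Qk$ has rank $\rho$, and

$$
\frac{Q(z,s)}{S-s}=\frac{q(z)}{\tilde q(S)}\,\frac{\tilde p(S)\tilde q(s)-\tilde q(S)\tilde p(s)}{S-s}=\frac{q(z)}{\tilde q(S)}\sum_{j=0}^{d-1}\phi_j(S)s^j.
$$

By (F4), the $\phi_j$ form a basis of the polynomials of degree less than $d$. The function $\gamma_j$ in (11) is the interior Cauchy integral of $\tau q(z)\phi_j(S)/\tilde q(S)$, which is analytic near $\Gamma$. So if $\sum_jc_j\gamma_j$ is a polynomial, then $\sum_jc_j\phi_j$ belongs to

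$$
\mathcal P=\{\phi:\ \deg\phi<d,\ \ \tau\phi(S)/\tilde q(S)\in\mathcal F_-\}.
$$

For nonzero $\phi,\chi\in\mathcal P$, the quotient $\phi(S)/\chi(S)$ lies in the field $\mathcal L=\mathbb C(S)\cap\mathcal F_-$. We have $\mathbb C(f)\subseteq\mathcal L\subsetneq\mathbb C(S)$ and $[\mathbb C(S):\mathbb C(f)]=d$. Hence $[\mathcal L:\mathbb C(f)]\le d/2$. The powers $1,S,\dots,S^{d-1}$ are independent over $\mathbb C(f)$. So a basis of $\mathcal P$, evaluated at $S$, remains independent over $\mathbb C(f)$. It follows that $\dim\mathcal P\le d/2$.

The $2d$ functions $\gamma_j(\lambda),\lambda^j$ therefore span a space of dimension at least $2d-\dim\mathcal P\ge3d/2$. By symmetry, the functions $s^j,\tilde\gamma_j(s)$ also span a space of dimension at least $3d/2$. Absorbing $\Pi$ into the $\tilde\gamma_j$ does not change this span. Sylvester's rank inequality, applied to (11), gives

$$
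\rho\ge\tfrac32d+\tfrac32d-2d=d. \qquad∎
$$

Combining Theorem 2 with Lemma 1(a) gives the exact scope of [7, Theorem 2] among analytic Jordan domains.

**Corollary 1.** *Under Assumption 1 the following hold.*

(a) *An equation of length two exists if and only if $\Gamma$ lies on a rational lemniscate. The least rank of such an equation is between $\delta(\Gamma)$ and $2\delta(\Gamma)$.*

(b) *An equation of length two and rank one exists if and only if $\Gamma$ is a circle.*

(c) *Let $\psi$ map the open left half-plane conformally and bijectively onto $\mathbb A$. The matrix $\psi^{-1}(\mathbf A)\mathbf X+\mathbf X\psi^{-1}(\mathbf A)^*$ has bounded rank over all single-input systems if and only if $\psi^{-1}$ is rational.*

Circles attain the lower bound in (12). Section 5.1 shows that the upper bound is attained as well.

## 4 System-dependent coefficients and longer equations

One might try to get around Corollary 1 by tailoring the coefficients to the system at hand, or by using more terms. We treat these options in turn.

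**Theorem 3.** *Under Assumption 1, let $\mathbb U\subseteq\mathbb A$ be uncountable, for instance a segment. For every $n$ there are distinct $\lambda_1,\dots,\lambda_n\in\mathbb U$ with the following property. Let $(\mathbf A,\mathbf B)$ be any controllable single-input pair of order $n$ with these eigenvalues. Let $\mathbf F$ commute with $\mathbf A$, let $\mathbf H$ commute with $\mathbf A^*$, and suppose $\mathbf F$ and $\mathbf H$ have no common eigenvalue. Then*

$$
\operatorname{rank}(\mathbf F\mathbf X-\mathbf X\mathbf H)\ge\min\Big\{\delta(\Gamma),\frac{n-1}{12}\Big\}. \tag{18}
$$

*Such eigenvalues are generic: they can be chosen one after another, each avoiding only a countable set determined by $n$ and the earlier choices.*

*Proof.* Let $N=\lfloor n/2\rfloor$, and let $\rho$ be the largest integer strictly below $\min\{\delta(\Gamma),N/6\}$. It suffices to make the rank exceed $\rho$. The rank is positive, because $\mathbf X\ne0$ and the Sylvester operator is invertible. So we may assume $\rho\ge1$. Note that $N\ge6\rho+1$.

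Name the first $2N$ eigenvalues $\mu_1,s_1^*,\dots,\mu_N,s_N^*$. Since the eigenvalues are distinct, $\mathbf V^{-1}\mathbf F\mathbf V$ and $\mathbf V^*\mathbf H\mathbf V^{-*}$ are diagonal. By controllability, no entry of $\mathbf V^{-1}\mathbf B$ vanishes. In view of (5), it is enough to ensure that

$$
\mathbf T=\big[(f_i-h_j)k(\mu_i,s_j)\big]_{i,j=1}^N
$$

has rank greater than $\rho$ whenever $f_i\ne h_j$ for all $i,j$.

We use a bordering argument. Let $K$ be analytic on $\mathbb A\times\mathbb A^*$ with rank greater than $r$. Take a nonsingular $r\times r$ matrix of its values, and border it by a new row $\mu$ and a new column $s$. The resulting determinant is analytic in $(\mu,s)$. It is not identically zero, since otherwise the Schur complement formula would give $K$ rank $r$. So it is nonzero if first $\mu$ and then $s$ avoids a countable set.

By this argument, we choose the first $\rho+1$ pairs so that $[k(\mu_i,s_j)]_{i,j\le\rho+1}$ is nonsingular. Put

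$$
\mathcal V=\operatorname{span}\{k(\cdot,s_j):j\le\rho+1\},\qquad
\mathcal W=\operatorname{span}\{k(\mu_i,\cdot):i\le\rho+1\}.
$$

The nonzero $L\in\mathcal V\otimes\mathcal W$ of rank at most two, taken up to scalars, form a projective variety $\mathcal Z$ of dimension $4\rho-1$. For every $L\in\mathcal Z$, the rank of $Lk$ is at least $\delta(\Gamma)>\rho$. This follows from Corollary 1(a), or from the infinite rank of $k$ if $L$ has rank one.

Let $\mathbf T_\nu(L)$ be the $\nu\times\nu$ matrix of values of $Lk$ at the next $\nu$ pairs. For $0\le r\le\rho$ define the closed subvariety

$$
\mathcal Z_{\nu,r}=\{L\in\mathcal Z:\operatorname{rank}\mathbf T_\nu(L)\le r\},
$$

and put $\mathcal Z_{\nu,-1}=\emptyset$. We choose the pairs inductively so that

$$
\dim\mathcal Z_{\nu,r}\le4\rho-1-\nu+r,\qquad0\le r\le\rho, \tag{19}
$$

where a negative bound means that the set is empty.

For $\nu=0$ this is clear. Suppose it holds for $\nu$, and note that $\mathcal Z_{\nu+1,r}\subseteq\mathcal Z_{\nu,r}$. An irreducible component of $\mathcal Z_{\nu,r}$ contained in $\mathcal Z_{\nu,r-1}$ already satisfies the bound for $\nu+1$. In each other component, select an $L$ with $\operatorname{rank}\mathbf T_\nu(L)=r$. By bordering, choose the next pair so that the rank increases for all of these finitely many $L$. Then $\mathcal Z_{\nu+1,r}$ meets each such component in a proper subvariety. This proves (19). In particular $\mathcal Z_{5\rho,\rho}=\emptyset$, and we have used $6\rho+1\le N$ pairs. The remaining eigenvalues only have to be distinct.

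Now suppose $\operatorname{rank}\mathbf T\le\rho$. A linear relation among its first $\rho+1$ columns gives $\alpha,\beta\in\mathcal V$ with $\beta\ne0$ and $f_i\beta(\mu_i)=\alpha(\mu_i)$ for all $i$. Its first $\rho+1$ rows likewise give $\tilde\alpha,\tilde\beta\in\mathcal W$ with $\tilde\beta\ne0$ and $h_j\tilde\beta(s_j)=\tilde\alpha(s_j)$ for all $j$. For $L=\alpha\otimes\tilde\beta-\beta\otimes\tilde\alpha$ we get

$$
L(\mu_i,s_j)=\beta(\mu_i)\,(f_i-h_j)\,\tilde\beta(s_j).
$$

By the choice of the first pairs, some $\beta(\mu_i)$ and some $\tilde\beta(s_j)$ are nonzero, so $L\ne0$. The matrix $\mathbf T_{5\rho}(L)$ is a diagonally scaled submatrix of $\mathbf T$. Hence $L\in\mathcal Z_{5\rho,\rho}$, a contradiction. ∎

When $\delta(\Gamma)=\infty$, the bound (18) has the largest possible order in $n$.

The next theorem is the converse of Theorem 1. The last step of its proof extends the fact that a Schwarz function meromorphic in $\mathbb A$ forces an algebraic boundary [1]. It uses the classical dimension count for algebraic dependence, often attributed to Siegel.

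**Theorem 4.** *Under Assumption 1, the Gramians of $\mathbb A$ satisfy an equation of finite length and finite rank if and only if $\Gamma$ is algebraic.*

*Proof.* Sufficiency is Theorem 1. For necessity, assume (7), with the $b_j$ linearly independent.

*Step 1: equations on both sides of $\Gamma$.* Regard (7), for all $s\in\mathbb A^*$, as a homogeneous linear system in the finitely many unknowns $a_j,g_j$. Its coefficients lie in $\mathcal F_+$. Over any extension field, its solution space is spanned by solutions over $\mathcal F_+$. So there is a solution over $\mathcal F_+$ with some $a_j\ne0$. This gives

$$
L_+k=R_+,\qquad L_+,R_+\in\mathcal F_+\otimes\mathcal K,\quad L_+\ne0.
$$

By (10), we have $(S-s)L_+k_-=(S-s)R_+-\tau L_+$. This is a relation of the same kind for $k_-$, with unknowns in $\mathcal F$ and coefficients in $\mathcal F_-$. The same argument gives $L_-k_-=R_-$ with $L_-,R_-\in\mathcal F_-\otimes\mathcal K$ and $L_-\ne0$. By (10) and (F2),

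$$
(S-s)(R_+L_--R_-L_+)=\tau L_+L_-\quad\text{in }\mathcal F\otimes\mathcal K. \tag{20}
$$

*Step 2: reduction to rational functions of $s$.* Write $L_\pm=\sum_ja_j^\pm\otimes b_j^\pm$, with the $a_j^\pm$ linearly independent over $\mathbb C$ for each sign and $b_1^\pm\ne0$. Let $\mathcal D\subset\mathcal K$ be the $\mathbb C(s)$-algebra generated by $1/b_1^\pm$ and the finitely many functions of $s$ occurring in $L_\pm,R_\pm$. By the Nullstellensatz, the quotient of $\mathcal D$ by a maximal ideal is a finite extension $\mathcal K_0$ of $\mathbb C(s)$. Identity (20) passes to $\mathcal F\otimes\mathcal K_0$. The images of $L_\pm$ are nonzero, since the $b_1^\pm$ are units.

The rings $\mathcal F_\pm(s)\otimes_{\mathbb C(s)}\mathcal K_0$ are integral domains by (F2). They are finite-dimensional over $\mathcal F_\pm(s)$, so they are fields, and we can form $R_\pm/L_\pm$ in them. Take the coordinates of these quotients along $1$ in a basis of $\mathcal K_0$ over $\mathbb C(s)$ that contains $1$. We obtain

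$$
r_+-r_-=\frac{\tau}{S-s},\qquad r_\pm\in\mathcal F_\pm(s).
$$

Let $p_\pm\in\mathcal F_\pm[s]$ be the monic denominators of $r_\pm$ in lowest terms. Away from $s=S$, the functions $r_\pm$ have the same poles with the same orders. At $s=S$, their pole orders are either equal and positive, or they are $0$ and $1$ in some order. Thus

$$
p_+=(s-S)^\epsilon p_-,\qquad\epsilon\in\{-1,0,1\}.
$$

If $\epsilon=0$, then $p_+$ has coefficients in $\mathbb C(z)$ and vanishes at $S$. So $\Gamma$ is algebraic.

*Step 3: counting zeros.* Let $\epsilon=\pm1$. For a polynomial $P(z,s)$ of total degree at most $D$, let $N_\pm(P)$ be the product of $P(z,\sigma)$ over the roots $\sigma\in\mathcal G$ of $p_\pm$. Then

$$
N_+(P)=P(z,S)^\epsilon N_-(P). \tag{21}
$$

By the theorem on symmetric polynomials, $N_\pm(P)$ is a polynomial of degree at most $D\deg p_\pm$ in $z$ and the coefficients of $p_\pm$. Hence $N_\pm(P)\in\mathcal F_\pm$. Moreover, the poles of $N_+(P)$ in $\bar{\mathbb A}$ and of $N_-(P)$ in $\mathbb E$ number at most $cD$ in total, for an integer $c$ independent of $P$ and $D$.

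Suppose $P(z,z^*)$ is real-valued. Let $\eta$ be nonreal, and exclude the finitely many values for which $N_+(P-\eta)$ or $N_-(P-\eta)$ vanishes identically. On $\Gamma$, the function $P(z,S)-\eta$ has no zeros and has winding number zero. By (21), the functions $N_\pm(P-\eta)$ have the same winding number along a curve in $\mathbb E$ sufficiently close to $\Gamma$. Apply the argument principle to $N_+(P-\eta)$ inside this curve and to $N_-(P-\eta)$ outside it. The zeros of $N_+(P-\eta)$ in $\bar{\mathbb A}$ and of $N_-(P-\eta)$ in $\mathbb E$ then also number at most $cD$ in total.

Fix a small disk near $\Gamma$ on which $S$ and the coefficients of $p_\pm$ are analytic. Place it in $\mathbb A$ if $\epsilon=1$ and in $\mathbb E$ if $\epsilon=-1$. By (21), the function $P(z,S(z))-\eta$ has at most $cD$ zeros in this disk.

The polynomials $P$ under consideration form a real vector space of dimension $(D+1)(D+2)/2$. For large $D$ this exceeds $2(cD+1)$. So for some $P\ne0$, the function $P(z,S(z))$ vanishes to order at least $cD+1$ at the centre of the disk. If it were not identically zero, Rouché's theorem would give $P(z,S(z))-\eta$ at least $cD+1$ zeros in the disk for all small $\eta$. Hence $P(z,S)=0$, and $\Gamma$ is algebraic. ∎

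**Remark 2.** Theorem 4 also covers sums of finitely many Lyapunov solves. Suppose $\mathbf X$ is always the sum of the solutions of a fixed finite list of uniquely solvable equations of the form (6). Then $k=\sum_\nu R_\nu/L_\nu$ with all $L_\nu,R_\nu$ of finite rank. Passing to a common denominator gives (7), so $\Gamma$ must be algebraic.

## 5 Examples

Besides circles, the results distinguish three classes of curves: lemniscates, other algebraic curves, and transcendental curves. We give an example of each.

### 5.1 Polynomial lemniscates and Cassini ovals

Let $p$ be a nonconstant polynomial with no critical value of modulus one, and let $\mathbb A$ be a component of $\{|p|<1\}$. Theorem 1 with $Q=1-p(\lambda)p^\#(s)$ gives a Stein equation for $\mathbf X$ with left-hand side

$$
\mathbf X-p(\mathbf A)\mathbf Xp(\mathbf A)^*
$$

and rank at most $2\deg p$. It is uniquely solvable, since $p(\mathbf A)$ has spectral radius less than one. By Hilbert's lemniscate theorem [18, Section 5.5], such a domain fits between any closed Jordan region and any neighbourhood of it.

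Now take $p(z)=z^2-c$ with $0<c<1$. Then $\Gamma$ is a Cassini oval. It is not a circle, so $\delta(\Gamma)=2$. We have $S^2=c+1/(z^2-c)$, while $S\notin\mathcal F_-$ by Lemma 1(b). By (F1), some automorphism over $\mathcal F_-$ sends $S$ to $-S$. It sends $\tau^2=-(S^2)'/(2S)$ to $-\tau^2$.

Suppose $\tau r(S)\in\mathcal F_-$ for a rational function $r$. Then $r(-x)^2=-r(x)^2$, so $r(-x)=\pm\mathrm i\,r(x)$. Applying this twice gives $r=0$. Hence $\mathcal P=\{0\}$ in Step 5 of the proof of Theorem 2, for both $(f,h)$ and $(h^\#,f^\#)$. That step now gives $\rho=2\deg f$ for every admissible $f$. The least rank on this oval is exactly $4=2\delta(\Gamma)$.

### 5.2 The Bernstein ellipse

Up to an affine change of variable, the wave equation example of [7, Section 5.3] uses the curve

$$
\Gamma=\{(w+w^{-1})/2:\ |w|=R_0\},\qquad R_0>1.
$$

The variable $w$ is a conformal coordinate on $\mathbb E$, and $S=(R_0^2w^{-1}+R_0^{-2}w)/2$. So $S\in\mathcal F_-$, and Lemma 1(b) gives $\delta(\Gamma)=\infty$. There is therefore no equation of length two. Theorem 3 gives the rank bound $(n-1)/12$ even when the generic poles are confined to the focal segment. This bound concerns generic poles, and we do not assert it for the particular discretization in [7].

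An equation of length three does exist. With $\kappa=(R_0^2+R_0^{-2})/2$, the polynomial

$$
Q(\lambda,s)=\lambda^2+s^2-2\kappa\lambda s+\kappa^2-1
$$

satisfies $Q(z,z^*)=0$ on $\Gamma$. Writing $|\Gamma|$ for the perimeter, Theorem 1 gives

$$
\big(\mathbf A^2+(\kappa^2-1)\mathbf I\big)\mathbf X-2\kappa\mathbf A\mathbf X\mathbf A^*+\mathbf X(\mathbf A^*)^2=\mathbf W+\mathbf W^*-\frac{\kappa|\Gamma|}{\pi}\mathbf B\mathbf B^*, \tag{22}
$$

where $\mathbf W=\gamma_0(\mathbf A)\mathbf B\mathbf B^*+\gamma_1(\mathbf A)\mathbf B\mathbf B^*\mathbf A^*$ and

$$
\gamma_0(\lambda)=\frac1{2\pi}\int_\Gamma\frac{2\kappa z-z^*}{z-\lambda}\,|\mathrm dz|,\qquad
\gamma_1(\lambda)=-\frac1{2\pi}\int_\Gamma\frac{|\mathrm dz|}{z-\lambda}.
$$

Equation (22) determines $\mathbf X$ uniquely. To see this, write $\lambda\in\mathbb A$ as $(u+u^{-1})/2$ with $R_0^{-1}<|u|<R_0$. The roots of $Q(\lambda,\cdot)$ are $(v+v^{-1})/2$ with $v=R_0^{\pm2}u$, and both lie outside the ellipse. So the eigenvalues $Q(\lambda_i,\lambda_j^*)$ of the linear operator on the left of (22) are nonzero. The least length for the ellipse is thus exactly three.

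To use (22), one still has to evaluate $\gamma_0(\mathbf A)\mathbf B$ and $\gamma_1(\mathbf A)\mathbf B$. We make no claim about its cost relative to quadrature.

### 5.3 A transcendental curve

Let $\mathbb A=\{e^w:|w|<1\}$, which satisfies Assumption 1. Its Schwarz function $S(z)=\exp(1/\log z)$ has an essential singularity at $z=1$, so $\Gamma$ is not algebraic. By Theorem 4, the Gramians of this domain satisfy no equation of the form (6), of any length or rank.

## 6 Conclusions

For domains bounded by an analytic Jordan curve, we have determined when the Gramians of conformal BT solve exact matrix equations with fixed coefficient functions. The rank-one Lyapunov equation of [7] characterizes circles. Lyapunov equations of bounded rank characterize rational lemniscates, and their least rank equals the least degree within a factor of two. Equations of finite length characterize algebraic curves. Off lemniscates, for generic controllable single-input systems, even uniquely solvable Sylvester equations with system-dependent commuting coefficients need rank proportional to the order. Nonanalytic boundaries and equations that hold only approximately are not covered by these results.

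## References

1. D. Aharonov, H. S. Shapiro. Domains on which analytic functions satisfy quadrature identities. *J. Analyse Math.* 30 (1976).
2. A. C. Antoulas. *Approximation of Large-Scale Dynamical Systems.* SIAM, 2005.
3. B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494.
4. S. R. Bell, B. Gustafsson, Z. A. Sylvan. Szegő coordinates, quadrature domains, and double quadrature domains. arXiv:1003.2195.
5. A. Borghi, T. Breiten. $\mathcal H_2$ optimal rational approximation on general domains. arXiv:2305.01511.
6. A. Borghi, T. Breiten. Data-driven optimal approximation on Hardy spaces in simply connected domains. arXiv:2507.15837.
7. A. Borghi, T. Breiten, S. Gugercin. Balanced truncation with conformal maps. arXiv:2405.15656.
8. P. J. Davis. *The Schwarz Function and Its Applications.* MAA, 1974.
9. P. Ebenfelt, D. Khavinson, H. S. Shapiro. An inverse problem for the double layer potential. arXiv:math/0108200.
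10. W. Gawronski, J.-N. Juang. Model reduction in limited time and frequency intervals. *Int. J. Systems Sci.* 21 (1990).
11. S. Gutman, E. I. Jury. A general theory for matrix root-clustering in subregions of the complex plane. *IEEE Trans. Automat. Control* 26 (1981).
12. T. Kailath, A. H. Sayed. Displacement structure: theory and applications. *SIAM Rev.* 37 (1995).
13. R. E. Kalman. Algebraic characterization of polynomials whose zeros lie in certain algebraic domains. *Proc. Natl. Acad. Sci. USA* 64 (1969).
14. N. Kerzman, E. M. Stein. The Cauchy kernel, the Szegő kernel, and the Riemann mapping function. *Math. Ann.* 236 (1978).
15. S. Lang. *Algebra*, revised third edition. Springer, 2002.
16. B. C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control* 26 (1981).
17. M. Putinar. Extremal solutions of the two-dimensional $L$-problem of moments. *J. Funct. Anal.* 136 (1996).
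18. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
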